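# Can a Prompt Be Recovered Efficiently from the Last Hidden State of a Deep Transformer?

Claude

*Autonomous unpublished manuscript*

## Abstract

Almost every softmax Transformer sends distinct prompts to distinct last-token states. The known provable recovery algorithm, however, needs the hidden state at every position, and efficient recovery from the last state alone has remained open. We show that injectivity is not enough: recovery is NP-hard under randomized reductions, even when all outputs are far apart. At Gaussian initialization, in contrast, we give a decoder that works at every depth and costs one forward pass and some linear algebra. It treats the first attention layer as a contextual mapping and reads that layer's softmax weights from the final state. With $L$ blocks, width $d$ and vocabulary $\mathcal V$, where $|\mathcal V|\ge d$, it recovers $\Omega(d/(L\log|\mathcal V|))$ distinct tokens, in order, from $O(\log d)$ bits per coordinate. This is optimal up to a factor $O(L\log d)$. An arbitrary prompt of length $n$ is recovered at width $\tilde O(Ln^2)$.

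## 1 Introduction

A language model summarizes its prompt in the hidden state of the last token. This vector determines the next-token distribution and is often stored as a text embedding. Trained inversion models can reconstruct much of the input from such outputs (Morris et al., 2023, 2024), but they come with no guarantee.

Nikolaou et al. (2026) proved that, for almost all weights, the last-token state determines the prompt. Their algorithm SipIt recovers one token at a time, and it requires the hidden states at all $n$ positions. They left open whether the last state alone can be inverted efficiently.

The difficulty is that a guessed prefix can no longer be checked. The observed vector depends on all tokens at once, through nested softmax functions, and exhaustive search costs $|\mathcal V|^n$ forward passes.

We start from an idea of Kajitsuka and Sato (2024). In studying universal approximation, they showed that one softmax layer already gives each input sequence its own "context id". A scalar score separates the vocabulary, and softmax, unlike hardmax, retains a contribution from every token. We show that in a random deep Transformer, the context id written by the first layer survives to the output and can be decoded. The later layers act as Gaussian noise. For prompts with few repetitions, most of this noise can be subtracted without knowing the prompt.

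Our results are as follows.

1. Unless NP = RP, no efficient algorithm inverts all injective Transformers from the last state.
2. At Gaussian initialization, an explicit decoder inverts Transformers of any depth. It needs width $\tilde O(Ln)$ for prompts without repeated tokens and $\tilde O(Ln^2)$ for arbitrary prompts.
3. At fixed depth and logarithmic precision, the first bound is optimal up to a logarithmic factor. The decoder also works from a single next-token distribution.

The positive results concern random weights and make no claim about trained models.

### 1.1 Related Works

**Contextual mappings.** Yun et al. (2020) introduced contextual mappings, and Kim et al. (2023) reduced the number of attention layers needed to build one. Both used softmax as an approximation of hardmax. Kajitsuka and Sato (2024) obtained a contextual mapping from one rank-one head by analyzing the Boltzmann operator. These works design the weights and use feed-forward networks to memorize the resulting ids. They do not address efficient decoding.

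**Inversion of language models.** Nikolaou et al. (2026) and Słowikowski and Majewski (2026) recover a prompt from the whole sequence of hidden states. Morris et al. (2023, 2024) and Nazir et al. (2025) train inverters on embeddings or output probabilities. To our knowledge, no earlier algorithm provably recovers a prompt in polynomial time from one final state of a deep Transformer, even at initialization.

**Decoding random representations.** Reading items from a superposition of random vectors by correlation is classical (Plate, 1995). Compressed sensing gives recovery guarantees for linear recurrent networks (Charles et al., 2014) and linear text embeddings (Arora et al., 2018). Inverting feed-forward generators is NP-hard in the worst case and tractable for expansive random weights (Hand and Voroninski, 2018; Lei et al., 2019). Our map instead compresses $n$ vectors into one. Our cancellation step uses the coupling argument for propagation of chaos (Sznitman, 1991). It is related to the observation of Hahn (2020) that a single token has little influence under soft attention.

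## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, and the $L^p$ norm of a random variable is $\|\cdot\|_{L^p}$. A prompt is an element $x\in\mathcal V^n$, where $n,|\mathcal V|\ge2$. The network has $L$ blocks, $H$ heads of size $s$, width $d=Hs$ and feed-forward width $m\ge d$.

We fix a Lipschitz activation $\phi$ and a normalization constant $\varepsilon\in(0,1]$. The letters $c,C$ denote positive constants that depend only on $\phi$ and $\varepsilon$ and may change from line to line. In particular, they do not depend on the depth.

### 2.2 Transformer block

We use a causal Transformer with absolute positional embeddings and RMS pre-normalization,
$$N(v)=\frac{v}{\sqrt{\varepsilon+\|v\|^2}}.$$
The map $N$ is $\varepsilon^{-1/2}$-Lipschitz and takes values in the unit ball.

Given token embeddings $e_a$ and positional embeddings $p_t$ in $\mathbb R^d$, set $h_t^{(0)}=e_{x_t}+p_t$. Sublayer $k\in[2L]$ computes $z_t=N(h_t^{(k-1)})$ and
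$$h_t^{(k)}=h_t^{(k-1)}+L^{-1/2}B^{(k)}f_t^{(k)}.$$
For odd $k$ it is an attention sublayer. Head $r\in[H]$ has matrices $Q_r,K_r,V_r\in\mathbb R^{s\times d}$, and
$$\alpha_{r,t,i}=\frac{\langle Q_rz_t,K_rz_i\rangle}{\sqrt s},\qquad w_{r,t,i}=\frac{e^{\alpha_{r,t,i}}}{\sum_{i'\le t}e^{\alpha_{r,t,i'}}},\qquad \zeta_{r,t}=\sum_{i\le t}w_{r,t,i}z_i,$$
$$f_t^{(k)}=d^{-1/2}\,(V_r\zeta_{r,t})_{r\in[H]}\in\mathbb R^d .$$
For even $k$ it is a feed-forward sublayer, with $f_t^{(k)}=m^{-1/2}\phi(Az_t)$ and $A\in\mathbb R^{m\times d}$. Each sublayer has its own weights. The **last hidden state** is $F(x)=h_n^{(2L)}$.

**Definition 1 (Gaussian initialization).** All entries are independent. Those of $e_a,p_t,B^{(k)}$ are $\mathcal N(0,1/d)$, and those of $Q_r,K_r,V_r,A$ are $\mathcal N(0,1)$.

After all states are multiplied by $\sqrt d$, this is the usual initialization with variance $1/\text{fan-in}$. The residual branches are scaled by order $L^{-1/2}$, as in Radford et al. (2019).

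## 3 The Context Id Can Be Decoded

### 3.1 Problem setting

A decoder receives the weights, the length $n$, and a vector $y$ close to $F(x)$. It must output $x$ exactly. Our bound depends on how repetitive $x$ is.

**Definition 2 (Repetition number).**
$$\mu(x)=\max_{t\le n}\ \frac1t\,\bigl|\{(i,i')\in[t]^2: x_i=x_{i'}\}\bigr|.$$

Thus $\mu(x)$ is at most the largest multiplicity of a token. It equals $1$ for duplicate-free prompts, which is the case treated by the contextual mapping theorem of Kajitsuka and Sato (2024).

### 3.2 Background

In the construction of Kajitsuka and Sato, the skip connection identifies the current token, and a small attention term identifies the sequence. The keys project the vocabulary onto a line, and the Boltzmann operator compresses the resulting scores into one number. The gap they guarantee between two such numbers is exponentially small. The theorem of Nikolaou et al. covers almost all deep networks, but it gives no quantitative gap. Neither result explains how to find a preimage.

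**When can the last hidden state be inverted in polynomial time?**

Section 3.3 gives two obstructions, and Section 3.4 gives the decoder.

### 3.3 Worst-case weights and hardmax

Injectivity does not yield an algorithm, even together with a constant gap, large width and high precision.

**Theorem 1.** *Suppose that $\phi-\mathrm{ReLU}$ is bounded, as it is for GELU, SiLU and softplus, and that $\varepsilon$ is rational. Fix an integer $\ell\ge1$. Unless NP = RP, no randomized polynomial-time algorithm solves the following problem with probability $2/3$.*

*The input is a Transformer with rational weights, $L=2$ and $d\ge n^\ell$, such that $\|F(x)-F(x')\|\ge1/2$ for all distinct $x,x'\in\mathcal V^n$. It comes with a vector $y$ within distance $2^{-d^\ell}$ of $F(x)$ for some duplicate-free $x$. The task is to output $x$.*

The proof is in Appendix A.1. The instances it constructs remain valid on an open set of weights, so excluding a null set does not remove the obstruction.

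The second obstruction shows that a positive result has to use softmax.

**Proposition 1.** *Replace softmax by hardmax, so that each head selects one position of maximal score. Then, for any weights and any width, $F$ takes at most $(n|\mathcal V|)^{(H+1)^L}$ values.*

*Proof.* Over all prompts and positions there are at most $n|\mathcal V|$ initial states. After an attention sublayer, a state is a function of $H+1$ earlier states. A feed-forward sublayer does not increase the number of states. ∎

Take $L$ fixed, $n\le|\mathcal V|\le n^{O(1)}$ and $H=O(\log n)$. Hardmax then produces only $\exp(\log^{O(1)}n)$ outputs on at least $n!$ duplicate-free prompts. The next theorem shows that softmax can be inverted in this same regime.

### 3.4 Self-attention with softmax and Gaussian weights

In the decoder, $Q_r,K_r,V_r$ and $B=B^{(1)}$ are the weights of the first sublayer. We write $B_r$ for the $d\times s$ block of $B$ that belongs to head $r$.

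**Decoder.**

1. Set $\hat x_n=\arg\max_a\langle y,e_a\rangle$ and $z_n=N(e_{\hat x_n}+p_n)$.
2. Draw independent vectors $u'_1,\dots,u'_{n-1}\sim\mathcal N(0,2I/d)$. Run the Transformer from the initial states $u'_1,\dots,u'_{n-1},\,e_{\hat x_n}+p_n$. Marking this *reference run* by primes, set
$$g=\sqrt L\,\bigl(y-h_n'^{(2L)}\bigr)+Bf_n'^{(1)}.$$
3. For $j\in[n]$, let $\pi_j$ be the unit vector along the component of $p_j$ orthogonal to $e_{\hat x_n}$. For $j<n$ and $a\in\mathcal V$, compute
$$b_r(j,a)=\operatorname{sign}\bigl\langle Q_rz_n,\ K_r\bigl(N(e_a+p_j)-z_n\bigr)\bigr\rangle,$$
$$T(j,a)=d^{-1/2}\sum_{r=1}^H b_r(j,a)\,\bigl\langle g,\ B_rV_r(\pi_j-\pi_n)\bigr\rangle .$$
4. Output $\hat x_j=\arg\max_aT(j,a)$ for each $j<n$.

The cost is one forward pass and $O((n+H)(|\mathcal V|+d)d)$ further arithmetic operations.

**Theorem 2.** *There are constants $C_0,c_0>0$, depending only on $\phi$ and $\varepsilon$, with the following property. Let $x\in\mathcal V^n$, $0<\eta<1$ and $\Lambda=\log(n|\mathcal V|d/\eta)$. Suppose that*
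$$s\ge64,\qquad H\ge C_0\Lambda,\qquad d\ge C_0\,L\,n\,\Lambda\cdot\min\{\mu(x)/\eta,\ n\}.$$
*Then, with probability at least $1-\eta$ over the Gaussian initialization and the reference inputs, the decoder returns $x$ from every $y$ satisfying*
$$\|y-F(x)\|\le\frac{c_0}{n\sqrt L}.$$

The complete proof is in Appendix A.2.

*Proof Overview.* Step 1 reads the last token from the skip connection.

For the other tokens, write $w_{r,j}=w_{r,n,j}$ and $\zeta_r=\zeta_{r,n}$ in the first sublayer. The positional embeddings are nearly orthogonal, so $\langle\zeta_r,\pi_j\rangle$ is close to a fixed multiple of the softmax weight $w_{r,j}$. Up to that multiple, $T(j,a)$ estimates
$$T^*(j,a)=\frac1H\sum_{r=1}^Hb_r(j,a)\,(w_{r,j}-w_{r,n}).$$

Once the query is known, each head scores the vocabulary along one direction. The sign $b_r(j,a)$ predicts whether position $j$ would receive more weight than position $n$ if it held the token $a$. Softmax preserves the order of all the scores, so the true token predicts correctly in every head. A wrong token predicts incorrectly in a constant fraction of the heads.

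Call the embeddings *$\delta$-orthonormal* if the Gram matrix of $\{e_a\}_{a\in\mathcal V}\cup\{p_j\}_{j\le n}$ is entrywise within $\delta$ of the identity.

**Lemma 1 (Separation).** *Fix $\delta$-orthonormal embeddings, where $\delta$ is a sufficiently small constant. For $j<n$ and $a\ne x_j$, with probability at least $1-e^{-cH}$,*
$$T^*(j,x_j)-T^*(j,a)\ge c/n .$$

It remains to detect this gap beneath the later sublayers. Each has an independent Gaussian output matrix, so it adds conditionally Gaussian noise to $T(j,a)$. Their total standard deviation is $O(\sqrt{L/d})$, which gives the bound $d=\tilde O(Ln^2)$.

The reference run reduces this noise. When the context has few repetitions, each attention average is close to its expectation over a random context. The true run and the reference run therefore nearly agree at the last position, although they share only the last input.

**Lemma 2 (Cancellation).** *Let $d\ge n$, and let the reference run use the true last token. Then, for all $k\in[2L]$ and $r\in[H]$,*
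$$\mathbb E\bigl\|f_n^{(k)}-f_n'^{(k)}\bigr\|^2\le\frac{C\mu(x)}n,\qquad \mathbb E\|\zeta_r\|^2\le\frac{C\mu(x)}n .$$

The noise falls to order $\sqrt{L\mu(x)/(nd)}$. It is below the gap $c/n$ at width $d=\tilde O(Ln\mu(x))$. ∎

**Remark 1 (All prompts at once).** Apply Theorem 2 with $\eta|\mathcal V|^{-n}$ in place of $\eta$ and take a union bound. For $s=64$, one random network of width $\tilde O(Ln^3)$ is then inverted on every prompt in $\mathcal V^n$, with probability at least $1-\eta$.

## 4 Applications of the Decoder

### 4.1 Capacity of the last hidden state

At logarithmic precision and fixed depth, efficient decoding reaches the information-theoretic limit up to a logarithmic factor.

**Corollary 1 (Number of recoverable tokens).** *Let $s=64$ and $|\mathcal V|\ge d$.*

1. *At Gaussian initialization, each duplicate-free prompt of length $n\le cd/(L\log|\mathcal V|)$ is recovered with probability at least $0.99$ from $F(x)$ stored with $C\log d$ bits per coordinate.*
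2. *For any weights, suppose that some decoder recovers a uniformly random duplicate-free prompt with probability at least $1/2$ from $\beta$ bits per coordinate. Then $n\le(\beta d+1)/\log_2(|\mathcal V|/e)$.*

### 4.2 Inversion from one next-token distribution

Let the model output the distribution $\operatorname{softmax}(UN(F(x)))$, where $U\in\mathbb R^{|\mathcal V|\times d}$ has independent standard Gaussian entries. Centered log-probabilities are a linear image of the normalized state, a fact also used by Nazir et al. (2025). This gives a guarantee, at initialization, for the inversion task of Morris et al. (2024).

**Corollary 2 (Language model inversion).** *Assume the hypotheses of Theorem 2 with $\eta=1/100$, and let $|\mathcal V|>4d$. With probability at least $0.97$, the prompt is recovered in polynomial time from the next-token log-probabilities, each given with error at most $c/(n\sqrt L)$.*

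## 5 Conclusions

Efficient inversion from the last hidden state does not follow from injectivity, unless NP = RP. It is possible at Gaussian initialization for every depth, because the softmax weights of the first layer can still be read at the output.

Our analysis does not cover trained weights or rotary positional embeddings, and its constants are too large to certify models of current size. Two further questions remain open. One is whether nearly linear width suffices for highly repetitive prompts. The other is whether higher precision permits efficient inversion of random deep networks when the prompt is much longer than the width.

## A Proof of Main Results

### A.1 Proof of Theorem 1

By Valiant and Vazirani (1986), NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF formula. We turn such a formula into an injective map, in the spirit of Grollmann and Selman (1988).

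Let the formula have $n$ variables, and take $\mathcal V=[n]\times\{0,1\}$. A *violation* is a set of position–token pairs of one of two kinds:

- a singleton $\{(j,(i,b))\}$ with $i\ne j$;
- for a clause, the set of at most three pairs $(j,(j,b))$ that falsify its literals.

Put $\chi_{j,a}=\mathbf 1[x_j=a]$, and say that $x$ *commits* a violation $S$ if $\chi=1$ on all of $S$. Exactly one prompt $x^*$ commits no violation. It is duplicate-free and encodes the satisfying assignment. Define
$$G(x)_{S,j,a}=\mathrm{ReLU}\Bigl(\chi_{j,a}+\sum_{(i,a')\in S}\chi_{i,a'}-|S|\Bigr)=\mathbf 1[x\text{ commits }S\text{ and }x_j=a].$$
Then $G(x^*)=0$, and for every other prompt $G(x)$ is nonzero and determines $x$. Distinct prompts therefore have images at distance at least $1$.

We first realize $G$ with ReLU. Reserve disjoint coordinates for tokens, positions, two copies of $[n]\times\mathcal V$, and the output of $G$. Pad with unused coordinates until $d\ge n^\ell$, and take $m=3d$. Let the embeddings be the corresponding unit vectors.

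1. The first attention sublayer is zero.
2. Every input to the first feed-forward sublayer has squared norm $2$, so $N$ acts as a known scalar. The position coordinates sum to $1$, which supplies a bias. The sublayer erases its input using $u=\mathrm{ReLU}(u)-\mathrm{ReLU}(-u)$. It writes the unit vector of $(j,x_j)$ in the first copy, using one conjunction unit per pair.
3. The second attention sublayer has zero scores. It averages the first copy and rescales it, so that position $n$ receives $\chi$ in the second copy.
4. The state at position $n$ now has squared norm $n+1$, and its first copy sums to $1$. The last sublayer erases this state and writes $G(x)$ in the same way.

All these weights are polynomially bounded. Now replace $\mathrm{ReLU}(u)$ by $\phi(Mu)/M$. This changes each hidden unit by $O(1/M)$, and hence the output by at most $\mathrm{poly}(d)/M$.

Choose $M$ with polynomially many bits, and round the weights to a sufficiently large polynomial number of bits. Then $\|F(x)-G(x)\|<2^{-d^\ell}$ for every $x$. These finitely many strict inequalities persist in a neighborhood of the weights. The network has gap at least $1/2$, and a decoder given $y=0$ must return $x^*$. ∎

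### A.2 Proof of Theorem 2

Put
$$\tau=\sqrt{\Lambda/d},\qquad \nu^2=\min\{\mu(x)/(\eta n),\,1\},\qquad \kappa=(2+\varepsilon)^{-1/2}.$$
Since $\nu^2\ge1/n$, the hypothesis on $d$ gives
$$\sqrt L\,\nu\tau\le\frac1{\sqrt{C_0}\,n},\qquad \tau^2\le\frac1{C_0Ln}.\tag{1}$$

Throughout, we define the reference run, the vectors $\pi_j$ and the signs $b_r$ using the true token $x_n$. They agree with the decoder's once we have shown that $\hat x_n=x_n$.

We use the standard tail bounds collected in Lemma 3, with $\lambda=3\Lambda$. Including the uses of Lemma 1, there are at most $2(n|\mathcal V|d)^2$ applications, each failing with probability at most $2e^{-3\Lambda}$. They all hold except with probability $\eta/2$. The remaining $\eta/2$ is spent on Markov's inequality in (4).

**Sizes.** By Lemma 3(a), the embeddings are $C\tau$-orthonormal. Consequently
$$\|N(e_a+p_j)-\kappa(e_a+p_j)\|\le C\tau,\qquad \|\pi_j-p_j\|\le C\tau.\tag{2}$$

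Conditionally on their inputs, the coordinates of $Az_n$ are independent centered Gaussians of variance at most $1$. So are the coordinates of $(V_r\zeta_{r,n})_r$. Since $|\phi(u)|\le C(1+|u|)$ and $m\ge d\ge\lambda$, Lemma 3(a) gives
$$\|f_n^{(k)}\|\le C,\qquad\|f_n'^{(k)}\|\le C\qquad(k\in[2L]).\tag{3}$$

We also have
$$\sum_{k=1}^{2L}\bigl\|f_n^{(k)}-f_n'^{(k)}\bigr\|^2\le CL\nu^2,\qquad \frac1H\sum_r\|\zeta_r\|^2\le C\nu^2,\qquad \|f_n^{(1)}\|^2\le C\nu^2.\tag{4}$$
If $\nu=1$, this follows from (3) and $\|\zeta_r\|\le1$. Otherwise it follows from Lemma 2 and Markov's inequality, because $\mathbb E\|f_n^{(1)}\|^2=H^{-1}\sum_r\mathbb E\|\zeta_r\|^2$.

Reveal the embeddings and reference inputs first. Then reveal the sublayers in order, with $B^{(k)}$ last within sublayer $k$. If $f$ and $u$ are determined before $B^{(k)}$, then conditionally on the past,
$$\langle B^{(k)}f,u\rangle\sim\mathcal N\bigl(0,\|f\|^2\|u\|^2/d\bigr).\tag{5}$$

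**The last token.** Write $\xi=y-F(x)$. Then
$$\langle y,e_a\rangle=\langle e_{x_n}+p_n,e_a\rangle+L^{-1/2}\sum_k\langle B^{(k)}f_n^{(k)},e_a\rangle+\langle\xi,e_a\rangle .$$
By (3), (5) and Lemma 3(b), the middle term is at most $C\tau$ in absolute value. Hence $\langle y,e_a\rangle$ is within $C(\tau+c_0)$ of $\mathbf 1[a=x_n]$. For large $C_0$ and small $c_0$, this gives $\hat x_n=x_n$.

**Removing the later sublayers.** Both runs have the same initial state at position $n$. With $f=f_n^{(1)}$, we obtain
$$g=Bf+\sum_{k\ge2}B^{(k)}\bigl(f_n^{(k)}-f_n'^{(k)}\bigr)+\sqrt L\,\xi .$$
Fix $j<n$ and $a\in\mathcal V$, and set
$$v=d^{-1/2}\bigl(b_r(j,a)\,V_r(\pi_j-\pi_n)\bigr)_{r\in[H]},$$
so that $T(j,a)=\langle g,Bv\rangle$.

The signs depend only on the embeddings and on $Q_r,K_r$. Applying Lemma 3(a) first to the $V_r$ and then to $B$ gives $\|v\|\le C$ and $\|Bv\|\le C$. The vector $Bv$ is determined before sublayer 2, so (4), (5) and Lemma 3(b) yield
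$$|T(j,a)-\langle Bf,Bv\rangle|\le C\sqrt L\,\nu\tau+Cc_0/n.\tag{6}$$

**Removing the first output and value matrices.** The pair $(f,v)$ is independent of $B$. Apply Lemma 3(a) to the rows of $B$ and use (4):
$$|\langle Bf,Bv\rangle-\langle f,v\rangle|\le C\tau\|f\|\|v\|\le C\nu\tau.\tag{7}$$

Next condition on the embeddings and all $Q_r,K_r$. Then $d\langle f,v\rangle$ is a sum of $d$ independent products of Gaussians, one for each row of the value matrices. For a row of $V_r$, the two factors have standard deviations $\|\zeta_r\|\le1$ and at most $2$. Lemma 3(a) and (4) give
$$\Bigl|\langle f,v\rangle-\frac1H\sum_rb_r(j,a)\langle\zeta_r,\pi_j-\pi_n\rangle\Bigr|\le C(\nu\tau+\tau^2).\tag{8}$$

**Reading one softmax weight.** Fix $r\in[H]$ and $i\in[n]$. In the first sublayer, let
$$R=\sum_{i'\ne i}e^{\alpha_{r,n,i'}}z_{i'} .$$
We claim that, given $e_{x_n}$ and $R$, the vector $\pi_i$ is uniform on the unit sphere of $e_{x_n}^\perp$.

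For $i<n$, this holds because $R$ does not involve $p_i$. For $i=n$, the vector $R$ involves $p_n$ only through $Q_rz_n$. Given the embeddings and $K_r$, this query has law $\mathcal N(0,\|z_n\|^2I)$. The norm $\|z_n\|$ is a function of $e_{x_n}$, $\langle p_n,e_{x_n}\rangle$ and $\|p_n\|$. Given these three quantities, the other embeddings and $K_r$, the direction $\pi_n$ is uniform. This proves the claim.

Lemma 3(c) now gives $|\langle R,\pi_i\rangle|\le C\tau\|R\|$. Dividing by the softmax denominator,
$$|\langle\zeta_r-w_{r,i}z_i,\pi_i\rangle|\le C\tau(\|\zeta_r\|+w_{r,i}).$$
By (2), $|\langle z_i,\pi_i\rangle-\kappa|\le C\tau$, so
$$|\langle\zeta_r,\pi_i\rangle-\kappa w_{r,i}|\le C\tau(\|\zeta_r\|+w_{r,i}).$$
For large $C_0$ we have $C\tau\le\kappa/2$, and this inequality implies $w_{r,i}\le C\|\zeta_r\|$. Therefore
$$|\langle\zeta_r,\pi_i\rangle-\kappa w_{r,i}|\le C\tau\|\zeta_r\|.\tag{9}$$
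By (4) and Cauchy–Schwarz, the average of the right side over $r$ is at most $C\nu\tau$.

**Conclusion.** Combining (6)–(9) with (1), for all $j<n$ and $a\in\mathcal V$,
$$|T(j,a)-\kappa T^*(j,a)|\le\frac{C\,(C_0^{-1/2}+c_0)}n .$$
Since $H\ge C_0\Lambda$, Lemma 1 gives $T^*(j,x_j)-T^*(j,a)\ge c/n$ whenever $a\ne x_j$. For large $C_0$ and small $c_0$, the true token is thus the unique maximizer of $T(j,\cdot)$. None of the random events used depends on $\xi$, so the conclusion holds for every admissible $y$. ∎

### A.3 Proof of Corollary 1

The residual increments are orthogonal in $L^2$, so
$$\mathbb E\|F(x)\|^2=2+L^{-1}\sum_k\mathbb E\|f_n^{(k)}\|^2\le C.$$
Thus $\|F(x)\|\le C$ with probability at least $1-1/200$.

Apply Theorem 2 with $\eta=1/200$ and $\mu(x)=1$. Since $n\le d\le|\mathcal V|$, we have $\Lambda\le C\log|\mathcal V|$, and the hypotheses hold for small $c$. Round each coordinate to a multiple of $c_0/(n\sqrt{Ld})$. The total error is admissible, and each coordinate takes $O(\log d)$ bits. This proves part 1.

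For part 2, there are $\binom{|\mathcal V|}{n}n!\ge(|\mathcal V|/e)^n$ duplicate-free prompts and at most $2^{\beta d}$ observations. Any decoder therefore succeeds with probability at most $2^{\beta d}(|\mathcal V|/e)^{-n}$. ∎

### A.4 Proof of Corollary 2

Let $\Pi$ subtract the mean of a vector in $\mathbb R^{|\mathcal V|}$. The centered log-probabilities equal $\Pi UN(F(x))$. In an orthonormal basis of the range of $\Pi$, the matrix $\Pi U$ is an $M\times d$ standard Gaussian matrix, where $M=|\mathcal V|-1\ge4d$.

Its least singular value is at least $\sqrt M-\sqrt d-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $u=\sqrt M/4$. With probability at least $0.99$, least squares then turns entrywise error $\delta$ into an estimate of $N(F(x))$ with Euclidean error at most $5\delta$.

As in Appendix A.3, $\|F(x)\|\le C$ with probability at least $0.99$. The inverse map $N^{-1}(z)=\sqrt\varepsilon\,z/\sqrt{1-\|z\|^2}$ is Lipschitz on a fixed neighborhood of the image of this ball. We obtain $F(x)$ with error at most $C\delta$, and Theorem 2 applies. ∎

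## B Technical Lemmas

**Lemma 3 (Gaussian estimates).** *Let $\lambda\ge1$.*

*(a) Let $(X_i,Y_i)$ be independent centered Gaussian pairs. Suppose that $X_i$ has standard deviation at most $a_i$ and $Y_i$ has standard deviation at most $1$. With probability at least $1-2e^{-\lambda}$,*
$$\Bigl|\sum_i(X_iY_i-\mathbb EX_iY_i)\Bigr|\le C\bigl(\sqrt\lambda\,\|a\|_2+\lambda\|a\|_\infty\bigr).$$

*(b) If $M_k$ has conditional law $\mathcal N(0,v_k)$ given the past, then for each $v>0$,*
$$\mathbb P\Bigl(\Bigl|\sum_kM_k\Bigr|>\sqrt{2v\lambda}\ \text{ and }\ \sum_kv_k\le v\Bigr)\le2e^{-\lambda}.$$

*(c) Let $\pi$ be uniform on the unit sphere of a $(d-1)$-dimensional subspace. For fixed $R$, we have $|\langle R,\pi\rangle|\le C\|R\|\sqrt{\lambda/d}$ with probability at least $1-2e^{-\lambda}$.*

*(d) Let $s\ge64$ and $X=\langle Qz,Kz'\rangle/\sqrt s$, where $Q,K$ are independent standard Gaussian $s\times d$ matrices and $z,z'$ are fixed. Then $\|X\|_{L^6}\le C\|z\|\|z'\|$. If $\|z\|\|z'\|\le6$, then $\mathbb Ee^X\le C$.*

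*Proof.* Part (a) is Bernstein's inequality for sub-exponential variables, and part (c) is concentration on the sphere (Vershynin, 2018, Theorems 2.8.1 and 3.4.6). For (b), apply Markov's inequality to the martingale $\exp(\theta\sum M_k-\theta^2\sum v_k/2)$ with $\theta=\pm\sqrt{2\lambda/v}$.

For (d), direct integration gives $\mathbb Ee^{\pm X}=(1-\|z\|^2\|z'\|^2/s)^{-s/2}$. This is bounded uniformly when $\|z\|\|z'\|\le6$ and $s\ge64$. The moment bound follows by homogeneity. ∎

### B.1 Proof of Lemma 1

Softmax preserves order, so $b_r(j,x_j)=\operatorname{sign}(w_{r,j}-w_{r,n})$. Every summand in
$$T^*(j,x_j)-T^*(j,a)=\frac1H\sum_r\bigl(b_r(j,x_j)-b_r(j,a)\bigr)(w_{r,j}-w_{r,n})$$
is therefore nonnegative.

Let $\Delta_1=z_j-z_n$ and $\Delta_2=N(e_a+p_j)-z_n$, and recall that $\kappa=(2+\varepsilon)^{-1/2}$. The Gram matrix $\Gamma$ of $\Delta_1,\Delta_2$ is within $C\delta$ of $\kappa^2$ times one of
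$$\begin{pmatrix}4&3\\3&4\end{pmatrix},\qquad\begin{pmatrix}2&2\\2&4\end{pmatrix},\qquad\begin{pmatrix}4&2\\2&2\end{pmatrix}.$$
These correspond to the cases $x_n\notin\{x_j,a\}$, $x_n=x_j$ and $x_n=a$. For small $\delta$, the eigenvalues of $\Gamma$ lie in $[c,C]$, and $1/2\le\|z_n\|^2\le1$.

Fix a head and put $q=Q_rz_n$. By Chebyshev's inequality, $\|q\|^2/s\in[1/4,2]$ with probability at least $1/2$. Given $q$, the pair $X_i=\langle q,K_r\Delta_i\rangle/\sqrt s$, for $i=1,2$, is centered Gaussian with covariance $(\|q\|^2/s)\Gamma$. Hence
$$\mathbb P(X_1\ge1,\ X_2<0)\ge c_1$$
for a constant $c_1>0$.

Lemma 3(d) gives
$$\mathbb E[1/w_{r,n}]=\sum_i\mathbb Ee^{\alpha_{r,n,i}-\alpha_{r,n,n}}\le Cn.$$
By Markov's inequality, $w_{r,n}\ge c_2/n$ except with probability $c_1/2$, for a constant $c_2>0$.

Both events hold with probability at least $c_1/2$. In that case the summand equals $2(e^{X_1}-1)w_{r,n}\ge2c_2/n$. The heads are independent given the embeddings. By Hoeffding's inequality, at least $c_1H/4$ of them contribute this much, except with probability $e^{-cH}$. ∎

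### B.2 Proof of Lemma 2

Write $\mu=\mu(x)$ and $\gamma=\mathcal N(0,2I/d)$. In both the true run and the reference run, the initial states $u_1,\dots,u_n$ have the following properties.

- They are independent of the sublayer weights, and each has law $\gamma$.
- The positions split into mutually independent groups $G$, with $\sum_G|G\cap[t]|^2\le\mu t$ for every $t$.

In the true run, a group consists of the positions that carry the same token. In the reference run, the groups are singletons. We compare any such run with a network whose attention averages over $\gamma$.

**The averaged network.** Set $\Psi^{(0)}(u)=u$. At sublayer $k$, write $Z(u)=N(\Psi^{(k-1)}(u))$. For even $k$, set $\bar f^{(k)}(u)=m^{-1/2}\phi(AZ(u))$. For odd $k$, set
$$\bar\alpha_r(u,v)=\frac{\langle Q_rZ(u),K_rZ(v)\rangle}{\sqrt s},\qquad \bar\zeta_r(u)=\frac{\mathbb E_{v\sim\gamma}[e^{\bar\alpha_r(u,v)}Z(v)]}{\mathbb E_{v\sim\gamma}[e^{\bar\alpha_r(u,v)}]},$$
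and $\bar f^{(k)}(u)=d^{-1/2}(V_r\bar\zeta_r(u))_r$. In both cases,
$$\Psi^{(k)}=\Psi^{(k-1)}+L^{-1/2}B^{(k)}\bar f^{(k)}.$$
These functions depend only on the sublayer weights. Define
$$D_k=\max_{t\le n}\ \frac t\mu\,\mathbb E\bigl\|h_t^{(k)}-\Psi^{(k)}(u_t)\bigr\|^2,$$
so that $D_0=0$. We will prove
$$\mathbb E\bigl\|f_t^{(k)}-\bar f^{(k)}(u_t)\bigr\|^2\le C(1+D_{k-1})\frac\mu t.\tag{10}$$

Put $\delta_i=\|z_i-Z(u_i)\|$. Since $N$ is Lipschitz,
$$\|\delta_i\|_{L^2}\le C\sqrt{D_{k-1}\mu/i}.\tag{11}$$
For even $k$, the matrix $A$ is independent of $z_t$ and $Z(u_t)$. The left side of (10) is then at most $C\,\mathbb E\delta_t^2$, as required.

For odd $k$, averaging over the value matrices shows that the left side of (10) equals
$$\frac1H\sum_r\mathbb E\|\zeta_{r,t}-\bar\zeta_r(u_t)\|^2.$$
Fix a head and drop its index. Let $\tilde\zeta$ be its attention average at position $t$ when every $z_i$ is replaced by $Z(u_i)$. We bound $\zeta_t-\tilde\zeta$ and $\tilde\zeta-\bar\zeta(u_t)$ separately.

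**Stability.** Condition on the initial states and all earlier sublayers. Interpolate by
$$z_i(\theta)=(1-\theta)Z(u_i)+\theta z_i,\qquad 0\le\theta\le1.$$
These vectors stay in the unit ball. Let $\alpha_i,w_i,\zeta$ be the resulting scores, weights and average at position $t$, and let a dot denote $d/d\theta$. Differentiating softmax gives
$$\dot\zeta=\sum_{i\le t}w_i\bigl(\dot z_i+\dot\alpha_i\,(z_i(\theta)-\zeta)\bigr),\qquad\text{so}\qquad\|\dot\zeta\|\le\sum_{i\le t}w_i(\delta_i+2|\dot\alpha_i|).$$

Lemma 3(d) gives $\|\dot\alpha_i\|_{L^6}\le C(\delta_t+\delta_i)$. By Jensen's inequality,
$$w_i\le\frac1t\exp\Bigl(\alpha_i-\frac1t\sum_{i'\le t}\alpha_{i'}\Bigr).$$
The exponent has the form in Lemma 3(d) with $\|z\|\le1$ and $\|z'\|\le2$. Hence $\|w_i\|_{L^3}\le C/t$.

By Hölder's and Minkowski's inequalities, the conditional $L^2$ norm of $\zeta_t-\tilde\zeta=\int_0^1\dot\zeta\,d\theta$ is at most $C(\delta_t+t^{-1}\sum_{i\le t}\delta_i)$. Using (11) and $\sum_{i\le t}i^{-1/2}\le2\sqrt t$, we obtain
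$$\mathbb E\|\zeta_t-\tilde\zeta\|^2\le CD_{k-1}\,\mu/t.\tag{12}$$

**Averaging.** Define
$$\psi_i=\frac{e^{\bar\alpha(u_t,u_i)}}{\mathbb E_{v\sim\gamma}e^{\bar\alpha(u_t,v)}},\qquad Y_i=\bigl(\psi_i-1,\ \psi_iZ(u_i)-\bar\zeta(u_t)\bigr)\in\mathbb R^{1+d}.$$
Since $\sum_{i\le t}\psi_iZ(u_i)=\tilde\zeta\sum_{i\le t}\psi_i$, we have
$$\tilde\zeta-\bar\zeta(u_t)=\Bigl(1-\frac1t\sum_{i\le t}\psi_i\Bigr)\tilde\zeta+\frac1t\sum_{i\le t}\bigl(\psi_iZ(u_i)-\bar\zeta(u_t)\bigr).$$
As $\|\tilde\zeta\|\le1$, its norm is at most $\sqrt2\,t^{-1}\|\sum_{i\le t}Y_i\|$.

Jensen's inequality gives
$$\psi_i^2\le\mathbb E_{v\sim\gamma}\exp\bigl(2\bar\alpha(u_t,u_i)-2\bar\alpha(u_t,v)\bigr).$$
Integrating first over $Q$ and $K$ and using Lemma 3(d) shows that $\mathbb E\psi_i^2\le C$. Hence $\mathbb E\|Y_i\|^2\le C$.

Now condition on the sublayer weights and on the initial states in the group of $t$. The sums of the $Y_i$ over the other groups are independent and centered, and the sum over the group of $t$ is fixed. All cross terms between groups therefore vanish, and
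$$\mathbb E\|\tilde\zeta-\bar\zeta(u_t)\|^2\le\frac C{t^2}\sum_G|G\cap[t]|^2\le\frac{C\mu}t.\tag{13}$$
Together, (12) and (13) prove (10).

**Induction over depth.** The matrix $B^{(k)}$ is centered and independent of everything before it, and $\mathbb E\|B^{(k)}f\|^2=\|f\|^2$ for fixed $f$. Thus (10) gives
$$D_k\le D_{k-1}+\frac CL(1+D_{k-1}),\qquad\text{so}\qquad1+D_k\le(1+C/L)^{2L}\le e^{2C}.$$
The right side of (10) is therefore at most $C\mu/t$ at every depth. The two runs share $u_n$, so both $f_n^{(k)}$ and $f_n'^{(k)}$ are close to the same vector $\bar f^{(k)}(u_n)$. This proves the first assertion.

**The first sublayer.** By (12) and (13), it remains to show that $\mathbb E\|\bar\zeta_r(u_n)\|^2\le1/d$ when $k=1$. Here $Z(v)=N(v)$ is rotationally invariant and lies in the unit ball. Its score is $\langle\omega,N(v)\rangle$, where $\omega=K_r^\top Q_rz_n/\sqrt s$.

Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$, and let $\theta'$ be uniform in the unit ball. For $b\ge0$, the divergence theorem gives
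$$0\le\mathbb E[\theta_1e^{b\theta_1}]=\frac bd\,\mathbb E[e^{b\theta_1'}]\le\frac bd\,\mathbb E[e^{b\theta_1}].$$
The last step holds because $\mathbb E\cosh(b\rho\theta_1)$ is nondecreasing in the radius $\rho$.

By symmetry, $\bar\zeta_r(u_n)$ is parallel to $\omega$. Conditioning on $\|N(v)\|\le1$ and applying the last display gives $\|\bar\zeta_r(u_n)\|\le\|\omega\|/d$. Since $\mathbb E\|\omega\|^2\le d$, we conclude that $\mathbb E\|\bar\zeta_r(u_n)\|^2\le1/d\le\mu/n$. ∎
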